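# A Short Proof of Local Acceleration for Anderson Coordinate Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bertrand, Klopfenstein, Bannier, Gidel and Massias showed that Anderson-extrapolated coordinate descent, applied to a piecewise quadratic problem with semi-convex penalties, identifies the support and then converges at a Chebyshev rate. We give a short, self-contained proof with the same constant. It rests on one scalar inequality, the subtraction of two triangular systems, and one polynomial comparison. We also treat the algorithm's objective test, which the original proof leaves aside: rejected extrapolations cost at most a factor 6 in the rate per cycle.

## 1 Introduction

Proximal coordinate descent is a standard method for fitting sparse models, and Anderson extrapolation (Anderson, 1965) is an inexpensive way to speed it up. The `skglm` solver of Bertrand et al. (2022) combines the two for penalties that need not be convex. The main theoretical result of that paper, its Proposition 13, is a local accelerated rate.

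Most of the original proof goes into understanding one pass over the coordinates. It differentiates the proximal operators, writes the Jacobian of the pass as a product of conjugated rank-one perturbations of the identity, and bounds this product through a five-part lemma. The rate is then imported from Bertrand and Massias (2021).

This note avoids these steps. Its contributions are as follows.

- We prove the result from first principles:
  - (a) One inequality gives both stability of the updates and support identification (Proposition 1).
  - (b) The optimality conditions show that a forward and a backward pass together form a single proximal point step. This gives all the spectral information at once (Proposition 2).
  - (c) A comparison with a Chebyshev polynomial gives the rate (Theorem 3).
- We bound the effect of rejected extrapolations (Proposition 4). This supplement is not needed for Theorem 3.

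## 2 Framework and algorithm

### 2.1 Problem setting

The objective is
$$\Phi(\beta)=f(\beta)+g(\beta),\qquad g(\beta)=\sum_{j=1}^p g_j(\beta_j),\qquad \beta\in\mathbb R^p .$$

**Assumption 1.** The function $f$ is convex and differentiable, and $\nabla_jf$ is $L_j$-Lipschitz along coordinate $j$, with $L_j>0$. Each $g_j$ is proper and closed, and $t\mapsto g_j(t)+\alpha L_jt^2/2$ is convex for some $\alpha<1$.

The last condition is $\alpha$-semi-convexity. It is a standing assumption in Bertrand et al. (2022, Sec. 2.3), and enters their Proposition 13 through their Propositions 10 and 14.

Let $\partial$ denote the Fréchet subdifferential. A point $\hat\beta$ is *critical* if $-\nabla_jf(\hat\beta)\in\partial g_j(\hat\beta_j)$ for all $j$. Its *generalized support* and the associated affine space are
$$\mathcal S=\{j:\partial g_j(\hat\beta_j)\text{ is a singleton}\},\qquad \mathcal M=\{\beta:\beta_{\mathcal S^c}=\hat\beta_{\mathcal S^c}\}.$$
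We write $\|x\|_A=(x^\top Ax)^{1/2}$, $\rho(A)$ for the spectral radius and $\kappa(A)$ for the condition number.

### 2.2 Algorithm

An *update* of coordinate $j$ is
$$\beta_j\leftarrow\operatorname{prox}_{g_j/L_j}\big(\beta_j-\nabla_jf(\beta)/L_j\big).$$
A *sweep* $\Psi$ updates the coordinates $1,\dots,p$ and then $p,\dots,1$. Fix $M\ge1$. For $k=0,M,2M,\dots$, the algorithm runs the following *cycle*.

1. Set $u_0=\beta^{(k)}$ and $u_i=\Psi(u_{i-1})$ for $1\le i\le M$. Set $\beta^{(k+i)}=u_i$ for $i<M$.
2. Choose $c$ minimizing $\|\sum_{i=1}^M c_i(u_i-u_{i-1})\|_2$ subject to $\sum_ic_i=1$. The *candidate* is $u^{\rm e}=\sum_{i=1}^Mc_iu_i$.
3. Without the *test*, set $\beta^{(k+M)}=u^{\rm e}$. With the test, do so if $\Phi(u^{\rm e})<\Phi(u_M)$, and otherwise set $\beta^{(k+M)}=u_M$.

With the test, this is Algorithm 2 of Bertrand et al. (2022), in the update order required by their Proposition 13. Step 2 agrees with their closed formula for $c$ whenever that formula is defined.

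### 2.3 Analysis for $\alpha$-semi-convex penalties

Fix a critical point $\hat\beta$.

**Assumption 2 (Non-degeneracy).** For $j\notin\mathcal S$, $-\nabla_jf(\hat\beta)$ lies in the interior of $\partial g_j(\hat\beta_j)$.

**Proposition 1 (Support identification).** *Let Assumptions 1 and 2 hold. As $\beta\to\hat\beta$, all points visited by the sweep started at $\beta$ tend to $\hat\beta$. For $\beta$ close enough to $\hat\beta$, each update of a coordinate $j\notin\mathcal S$ in this sweep returns $\hat\beta_j$.*

The proof does not use the order of the updates, so it also gives Proposition 10 of Bertrand et al. (2022).

**Assumption 3 (Local regularity).** The functions $f$ and $g_j$ are piecewise quadratic, with finitely many pieces. The function $f$ is $\mathcal C^2$ near $\hat\beta$, each $g_j$ with $j\in\mathcal S$ is $\mathcal C^2$ near $\hat\beta_j$, and
$$H=\nabla^2_{\mathcal S,\mathcal S}f(\hat\beta)+\nabla^2_{\mathcal S,\mathcal S}g(\hat\beta)\succ0 .$$

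We take $\mathcal S\neq\emptyset$, since otherwise Proposition 1 gives finite termination.

**Proposition 2 (A sweep is a proximal step).** *Let Assumptions 1–3 hold. There is a symmetric matrix $E\succeq0$ such that, for $\beta\in\mathcal M$ near $\hat\beta$,*
$$\Psi(\beta)_{\mathcal S}=\hat\beta_{\mathcal S}+T(\beta_{\mathcal S}-\hat\beta_{\mathcal S}),\qquad T=(H+E)^{-1}E. \tag{1}$$
*The matrix $T$ has an $H$-orthonormal eigenbasis, with eigenvalues in $[0,1)$.*

For a matrix $J$ with $\rho(J)<1$, define
$$\zeta(J)=\frac{1-\sqrt{1-\rho(J)}}{1+\sqrt{1-\rho(J)}},\qquad R(J)=\sqrt{\kappa(H)}\,\frac{2\zeta(J)^{M-1}}{1+\zeta(J)^{2(M-1)}},$$
and $B(J)=(J-\mathrm{Id})^\top(J-\mathrm{Id})$.

**Theorem 3 (Bertrand et al., 2022, Proposition 13).** *Let Assumptions 1–3 hold, and suppose that the iterates, with or without the test, converge to $\hat\beta$. Then there are $K\in\mathbb N$ and a $\mathcal C^1$ map $\psi:\mathbb R^{|\mathcal S|}\to\mathbb R^{|\mathcal S|}$, whose Jacobian $J$ at $\hat\beta_{\mathcal S}$ satisfies $\rho(J)<1$, such that for all $k\ge K$ we have $\beta^{(k)}_{\mathcal S^c}=\hat\beta_{\mathcal S^c}$ and*
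$$\|\beta^{(k)}_{\mathcal S}-\hat\beta_{\mathcal S}\|_{B(J)}\le R(J)^{(k-K)/M}\,\|\beta^{(K)}_{\mathcal S}-\hat\beta_{\mathcal S}\|_{B(J)} . \tag{2}$$
*If the test is off, or rejects only finitely many candidates, then $\psi$ can be taken to be the sweep (1), so that $J=T$.*

The original statement prints the index $k-K$ on the left of (2). We read it as $k$, since at $k=K$ the printed version would bound the initial error by the error at step $K$.

That statement leaves $\psi$ unspecified. Its proof takes $\psi$ to be the sweep and treats every candidate as accepted, which is covered by the last sentence of Theorem 3. When infinitely many candidates are rejected, we obtain (2) with a damped sweep as $\psi$. This meets the statement but does not express acceleration, so we add the following.

**Proposition 4 (Rejected candidates).** *In the setting of Theorem 3, with the test on and any pattern of rejections, the conclusion holds with $J=T$ and with $6R(T)$ in place of $R(T)$.*

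All proofs are in Appendix A.

**Related work.** Identification through a margin in the subdifferential follows Nutini (2018) and Bertrand et al. (2022). For convex penalties, Klopfenstein et al. (2020) use partial smoothness instead.

Proposition 2 is a form of the classical symmetric SOR factorization (Young, 1971). The idea of reading a symmetric Gauss–Seidel sweep as a proximal step is due to Li, Sun and Toh (2019, Thm. 1). We derive the version needed here directly.

The Chebyshev comparison is classical (Golub and Varga, 1961; Saad and Schultz, 1986; Scieur et al., 2016). Bertrand and Massias (2021, Prop. 4) applied it to symmetric coordinate descent and obtained the factor $\sqrt{\kappa(H)}$. The polynomial behind Proposition 4 follows the Bernstein–Szegő construction (Szegő, 1975, §2.6).

Among later works, Li, Bai, Wang and Wang (2024) prove local linear convergence of Anderson coordinate descent in a more general setting, with bounded coefficients and without an accelerated rate. Ouyang et al. (2022) study objective tests for restarted Anderson acceleration of gradient descent.

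### 2.4 Comparison with existing work

| Step | Bertrand et al. (2022) | This note |
|---|---|---|
| Identification | Subdifferential inclusion and uniqueness of the prox | Inequality (3) |
| Local form of a sweep | Inverse function theorem, chain rule, conjugation by $H^{1/2}$ | Optimality conditions (4) |
| Spectrum in $[0,1)$ | Rank-one projectors and equality cases in norm bounds | Subtracting the two equations in (4) |
| Rate | Cited from Bertrand and Massias (2021) | Inequality (6) |

The cited rate is proved for the combination $\sum_ic_iu_{i-1}$, whereas the algorithm uses $\sum_ic_iu_i$. The two errors differ by a factor $T$, whose Euclidean norm can exceed 1. We measure residuals in the $H$-norm, where this factor is a contraction. The resulting gain also yields (2) at every $k\ge K$, including indices inside a cycle.

**Conclusion.** The local accelerated rate follows from the first-order conditions of the coordinate updates and elementary linear algebra. One question is left open: we do not know whether the factor 6 can be removed when $\psi$ is the undamped sweep and the test rejects infinitely often. The original proof does not address that case either.

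## A Proofs

The algorithm commutes with translations. It is also unchanged by adding constants to $f$ or $g_j$, and by moving a linear term from $f$ to $g$. We therefore assume
$$\hat\beta=0,\qquad \nabla f(0)=0,\qquad f(0)=g_j(0)=0,$$
and identify $\mathcal M$ with $\mathbb R^{|\mathcal S|}$.

### A.1 Support identification (Proposition 1)

By criticality and Assumption 2, $[-\delta_j,\delta_j]\subset\partial g_j(0)$ for some $\delta_j\ge0$, with $\delta_j>0$ when $j\notin\mathcal S$. The convex function $g_j(t)+\alpha L_jt^2/2$ has the same subdifferential at $0$ as $g_j$, so it is at least $\delta_j|t|$ everywhere.

The update of coordinate $j$ at a point $v$ returns the minimizer $t$ of $g_j(t)+L_jt^2/2-wt$, where $w=L_jv_j-\nabla_jf(v)$. Comparing with the value at $0$ gives $\delta_j|t|+(1-\alpha)L_jt^2/2\le wt$. Hence
$$|t|\le\frac{2\max(|w|-\delta_j,\,0)}{(1-\alpha)L_j}. \tag{3}$$
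A differentiable convex function has a continuous gradient, so $w\to0$ as $v\to0$. By (3), $t\to0$, and $t=0$ for small $v$ when $j\notin\mathcal S$. Apply this to the $2p$ updates in turn. ∎

*Remark.* Semi-convexity serves only to make the updates unique and keep them near $0$. If the points visited inside the sweeps are assumed to converge too, it can be dropped. For $j\notin\mathcal S$, the definition of $\partial$ gives $g_j(t)\ge\delta_j|t|/2$ near $0$, and the same comparison forces $t=0$.

### A.2 A sweep is a proximal step (Proposition 2)

On a small ball, the Hessian of $f$ is continuous and takes finitely many values on a dense set, so it is constant. The same holds for $g_j''$ with $j\in\mathcal S$. Thus these functions are quadratic near $0$, and $\Phi(x)=\frac12\|x\|_H^2$ for small $x\in\mathcal M$. By Proposition 1, a sweep started at a small $x\in\mathcal M$ stays in this region of $\mathcal M$.

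Let $\lambda_j=L_j-\nabla^2_{jj}f(0)\ge0$. An update $v\to v^+$ of a coordinate $j\in\mathcal S$ satisfies $g_j'(v_j^+)+\nabla_jf(v)=L_j(v_j-v_j^+)$, that is,
$$(Hv^+)_j=\lambda_j(v_j-v_j^+).$$
Let $y$ be the point after the forward pass and $z$ the point after the backward pass. In the forward pass $v^+=(y_{\le j},x_{>j})$, and in the backward pass $v^+=(y_{<j},z_{\ge j})$. Let $N$ be upper triangular, with $N_{jj}=\lambda_j$ and $N_{ji}=-H_{ji}$ for $i>j$. The conditions above read
$$Hy=N(x-y),\qquad Hz=N^\top(y-z). \tag{4}$$
Subtracting gives $D(y-z)=N(x-z)$, where
$$D=H+N+N^\top=\operatorname{diag}(H_{jj}+2\lambda_j)\succ0.$$
Therefore $Hz=E(x-z)$ with $E=N^\top D^{-1}N\succeq0$, which is (1).

Finally, since $H\succ0$ and $E\succeq0$, there is an $H$-orthonormal basis of vectors $v$ with $Ev=\mu Hv$ and $\mu\ge0$. Each satisfies $Tv=\frac{\mu}{1+\mu}v$. ∎

### A.3 Local acceleration (Theorem 3)

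Write $x_k=\beta^{(k)}_{\mathcal S}$, $m=M-1$, $\kappa=\kappa(H)$, $\rho=\rho(T)$, $\zeta=\zeta(T)$ and $\theta=2/(\zeta^m+\zeta^{-m})$. Then $R=R(T)=\sqrt\kappa\,\theta$.

**Reduction to the linear case.** By Proposition 1, in every late cycle $u_1,\dots,u_M$ are small and lie in $\mathcal M$. The candidate is an affine combination of them, so it lies in $\mathcal M$ too. By Proposition 2, there is then a multiple $K_0$ of $M$ from which all iterates lie in $\mathcal M$ and every cycle has $u_i=T^iu_0$.

If $\rho=0$, then $T=0$ and $x_k=0$ for $k>K_0$, which proves both Theorem 3 and Proposition 4. Assume $\rho>0$. By Proposition 2, every polynomial $P$ satisfies
$$\|P(T)v\|_H\le\max_{[0,\rho]}|P|\;\|v\|_H . \tag{5}$$

**One cycle.** Consider a cycle started at $x=x_k$ with $k\ge K_0$. Put $r=(T-\mathrm{Id})x$ and $q(t)=\sum_ic_it^{i-1}$. Then $u^{\rm e}=Tq(T)x$, and $q$ minimizes $\|P(T)r\|_2$ among polynomials $P$ of degree at most $m$ with $P(1)=1$. For each such $P$, passing to the Euclidean norm and back gives
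$$\|(T-\mathrm{Id})u^{\rm e}\|_H\le\rho\,\|q(T)r\|_H\le\rho\sqrt\kappa\,\|P(T)r\|_H . \tag{6}$$

Take $P(t)=C_m(2t/\rho-1)/C_m(2/\rho-1)$, where $C_m$ is the Chebyshev polynomial, defined by $C_m\big(\frac{\xi+\xi^{-1}}2\big)=\frac{\xi^m+\xi^{-m}}2$. We have $|C_m|\le1$ on $[-1,1]$ and $2/\rho-1=(\zeta+\zeta^{-1})/2$, so $|P|\le\theta$ on $[0,\rho]$. By (5) and (6),
$$\|(T-\mathrm{Id})u^{\rm e}\|_H\le\rho R\,\|(T-\mathrm{Id})x\|_H . \tag{7}$$

**Choice of $K$.** Suppose that all late candidates are accepted. The matrix $T-\mathrm{Id}$ is invertible and sweeps do not increase the $H$-norm, so (7) gives $\|x_k\|_2=O((\rho R)^{k/M})$. Since $\rho<1$, the nonnegative sequence $R^{-k/M}\|x_k\|_{B(T)}$ tends to $0$. It therefore attains its maximum over $k\ge K_0$ at some index $K$. This is (2) with $J=T$.

**Infinitely many rejections.** By (7), the candidates tend to $0$. The test therefore eventually compares $H$-norms, and late cycles satisfy
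$$\|x_{k+M}\|_H=\min\big(\|T^Mx_k\|_H,\ \|u^{\rm e}\|_H\big). \tag{8}$$
In particular, $\|x_k\|_2=O(\rho^k)$. Let $\psi$ be the damped sweep, with matrix $J=(1-\omega)\mathrm{Id}+\omega T$ and $0<\omega\le1$. Then $\rho(J)=1-\omega(1-\rho)<1$, and $R(J)\to\sqrt\kappa>\rho^M$ as $\omega\to0$. For small $\omega$ we get $R(J)^{-k/M}\|x_k\|_{B(J)}\to0$, and we choose $K$ as before. ∎

### A.4 Rejected candidates (Proposition 4)

We keep the notation of A.3 and use another polynomial in (6). Write $t=\rho(2+\xi+\xi^{-1})/4$, and note that $\rho=4\zeta/(1+\zeta)^2$. The point $t=1$ corresponds to $\xi=\zeta$. The interval $[0,\rho]$ corresponds to $|\xi|=1$, where $|1-\zeta\xi|^2=(1+\zeta)^2(1-t)$. Define
$$h(\xi)=\Big(\sum_{i=0}^m\zeta^i\xi^i\Big)^2,\qquad Q(t)=\tfrac12\big(\xi^{-m}h(\xi)+\xi^mh(\xi^{-1})\big).$$
The last expression is invariant under $\xi\mapsto\xi^{-1}$ and has exponents in $[-m,m]$. Hence $Q$ is a real polynomial in $t$ of degree at most $m$. Summing the geometric series and using $h(\zeta^{-1})\ge h(\zeta)$ gives
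$$(1-t)|Q(t)|\le\frac{(1+\zeta^M)^2}{(1+\zeta)^2}\ \text{ on }[0,\rho],\qquad Q(1)\ge\frac{h(\zeta)}\theta=\frac{(1-\zeta^{2M})^2}{\theta(1-\zeta^2)^2}.$$
So $P=Q/Q(1)$ satisfies $(1-t)|P(t)|\le\theta(1-\zeta)^2/(1-\zeta^M)^2$ on $[0,\rho]$.

The left side of (6) is at least $(1-\rho)\|u^{\rm e}\|_H$, and $\rho/(1-\rho)=4\zeta/(1-\zeta)^2$. Applying (5) to $(t-1)P(t)$ yields
$$\|u^{\rm e}\|_H\le\frac{4\zeta R}{(1-\zeta^M)^2}\,\|x\|_H .$$
By (8), each late cycle multiplies the $H$-norm by at most
$$\sigma=\min\Big(\rho^M,\ \frac{4\zeta R}{(1-\zeta^M)^2}\Big).$$

If $R\ge1/6$, then $\sigma<1\le6R$. Otherwise $\zeta^M\le\theta\le R<1/6$, and $\sigma\le\frac{144}{25}R<6R$. In both cases $(6R)^{-k/M}\|x_k\|_{B(T)}\to0$, and we choose $K$ as in A.3. ∎
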